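# PEEL: Randomized Exact Sparse Recovery under Restricted Isometry in $\tilde O(MN+s^\omega)$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time flows for sparse recovery (SR) aim to reach the exact solution in a time that does not depend on how far away it is. For general restricted isometry matrices, digital algorithms with such a guarantee spend on the order of $s$ products with the $M\times N$ measurement matrix, where $s$ is the sparsity. This paper develops PEEL, a randomized thresholding scheme with a fixed schedule, and analyzes it in exact arithmetic. Let $\omega$ be an exponent of matrix multiplication. (a) If $\delta_{3s}\le\delta<1/2$, an $s$-sparse signal is recovered exactly from noiseless data, and stably from noisy data, in $\tilde O(MN+s^\omega)$ operations. This is nearly linear in the input size when $s\le N^{0.72}$. (b) If $\delta_{6s}\le1/5$ and the penalty is at least twice the largest correlation of the noise with a column, the exact Lasso minimizer is found in $\tilde O(MN+M^\omega)$ operations. (c) Nonnegative and $\ell_1$-penalized quadratic programs in $n$ variables with bounded condition number are solved exactly in $\tilde O(n^\omega)$ operations. None of these counts depends on the dynamic range of the solution or on a nondegeneracy margin.

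## I. Introduction

The decoding problem of compressed sensing [2] is to find an $s$-sparse vector $x\in\mathbb R^N$ from
$$y=\Phi x+\epsilon ,$$
where $\Phi\in\mathbb R^{M\times N}$ has the restricted isometry property (RIP) and $\epsilon$ is noise. A standard estimate is the Lasso minimizer
$$x^*=\arg\min_{w\in\mathbb R^N}\ \tfrac12\|y-\Phi w\|^2+\lambda\|w\|_1,\qquad\lambda>0. \tag{P}$$

Analog solvers for (P) include the Locally Competitive Algorithm [3]. Garg and Baranwal [1] proposed a rescaled proximal flow, CAPPA, designed to reach $x^*$ within a time independent of the initial state. A Newton-based fixed-time flow appears in [4]. Since a flow can be sped up by changing its clock, a settling time does not measure computation. Accordingly, [1] closes by asking for discrete schemes that converge in a fixed number of iterations. We study the underlying question of cost: how much arithmetic suffices for the *exact* solution, if the bound may not depend on the magnitudes in the data?

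Known algorithms for general RIP matrices fall into two groups. The first converges geometrically [5]–[7]. These methods need about $MN\log\mathcal R$ operations to find the support, where $\mathcal R$ is the ratio of the largest to the smallest nonzero magnitude of $x$. This is not bounded in terms of the dimensions. The second group uses exact least squares and stops after $O(s)$ iterations for every $\mathcal R$. It includes CoSaMP [6], orthogonal matching pursuit [8] and hard thresholding pursuit [9]. Each iteration multiplies by $\Phi^\top$, and $O(sMN)$ is the best range-independent bound that we know of. Faster decoders exist for specially designed matrices, such as expanders [10].

Solving (P) exactly raises a further difficulty, because a coordinate can be arbitrarily close to entering or leaving the support. Continuation methods [11] give approximate minimizers. Bounds on active-set identification depend on a complementarity margin [12]. The homotopy path can be exponentially long for general designs [13]. Variable fixing, introduced by Tardos [14] and developed in [15], [16], removes the dependence on margins, but guarantees only one new variable per approximate solve. Even for a dense, well-conditioned problem in $n$ variables, this leads to about $n^3$ operations. Signed Gaussian elimination for piecewise linear systems [17] is also cubic.

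In this paper we show that exactness costs, up to logarithmic factors, one pass over the matrix and one dense linear solve. All algorithms are randomized, all counts are in exact arithmetic, and $\delta,\kappa$ are fixed constants.

| Problem | Assumptions | Operations |
|---|---|---|
| Exact or stable SR (Theorem 3) | $\delta_{3s}\le\delta<1/2$ | $\tilde O(MN+s^\omega)$ |
| Exact nonnegative or $\ell_1$-penalized quadratic program (Theorem 4) | Hessian spectrum in $[1/\kappa,1]$ | $\tilde O(n^\omega)$ |
| Exact solution of (P) (Theorem 5) | $\delta_{6s}\le1/5$, $\lambda\ge2\lVert\Phi^\top\epsilon\rVert_\infty$ | $\tilde O(MN+M^\omega)$ |
| Exact noiseless SR (Theorem 6) | $\delta_{2s}\le\delta<1$ | $\tilde O(MN+s^\omega)$, plus $O(1)$ calls to a decoder with relative error $\Theta(N^{-2})$ |

The term $MN$ is the size of the input. The exponent of $s^\omega$ cannot be lowered without a faster exact solver for dense, well-conditioned linear systems, which form the case $M=N=s$.

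The idea is that the next $k$ coordinates, in order of magnitude, can be found from a sketch with $\tilde O(k)$ rows once the larger ones have been eliminated. The elimination is also carried out on sketches. Theorem 1 shows that the resulting iteration remains a contraction. Theorem 2 shows that a fixed binary recursion passes through all the scales of the signal.

Several ingredients are borrowed. The inner loop is iterative hard thresholding [5], and freezing certified variables follows [14]. The recursion has the shape of the half-GCD algorithm [18]. Sketched projections come from randomized linear algebra [19], [20].

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm. For an index set $T$, $v_T$ is the restriction of $v$, padded with zeros when needed, and $A_T$ is the column submatrix of $A$. The entrywise positive part is $v_+$. The operator $H_K$ keeps $K$ entries of largest magnitude, breaking ties by index, and $\mathrm{soft}_\lambda$ is soft thresholding. In SR we assume $1\le s\le M\le N$.

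We fix any $\omega\ge2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The value $2.372$ is admissible [21]. Inverting a matrix, or detecting that it is singular, then costs $\tilde O(n^\omega)$ [22].

### B. Fixed-cost algorithms

An *operation* is an exact addition, subtraction, multiplication, division or comparison, or the drawing of a random bit. Norms are compared through their squares. "With high probability" means with probability at least $1-\beta$ over the random bits, for each fixed input, where $\beta\in(0,1/2)$ is prescribed. When a bounded number of such events is needed, we rescale $\beta$ without comment.

The notation $\tilde O$ hides powers of the logarithms of the dimensions and of $1/\beta$. Constants $C,C_0,C_1$ depend only on the given bound $\delta$ or $\kappa$.

### C. Important results

The first lemma is a simple form of a known bound for relaxed thresholding; see [23].

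**Lemma 1.** *Let $w$ be $k$-sparse and $K\ge k$. Let $T$ consist of $\operatorname{supp}w$ and the indices kept by $H_K(v)$. Then*
$$\|H_K(v)-w\|\le\big(1+\sqrt{k/K}\big)\|(v-w)_T\|.$$

*Proof.* Let $X$ be the set of discarded indices in $\operatorname{supp}w$, and $Y$ the set of kept indices outside it. We have $H_K(v)-w=(v-w)_T-v_X$. If $X\neq\emptyset$, then $|Y|\ge K-k+|X|$, so $|X|/|Y|\le k/K$. Every magnitude in $v_Y$ is at least every magnitude in $v_X$. Hence $\|v_X\|^2\le(k/K)\|v_Y\|^2=(k/K)\|(v-w)_Y\|^2$. ∎

A matrix $S$ *$\gamma$-embeds* a subspace $V$ if $|\langle Sv,Sw\rangle-\langle v,w\rangle|\le\gamma\|v\|\|w\|$ for all $v,w\in V$.

**Lemma 2** ([24], [25])**.** *Given $m,d,P$ and $\gamma,\beta\in(0,1)$, there is a random matrix $S$ with $m$ columns and*
$$O\big(\gamma^{-2}(d+\log(P/\beta))\log^4(2m/\beta)\big)$$
*rows that can be generated and applied to a vector in $O(m\log2m)$ operations. For any $P$ fixed subspaces of dimension at most $d$, it $\gamma$-embeds all of them with probability at least $1-\beta$.*

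*Proof.* Take $S=I$ if the row bound is at least $m$. Otherwise pad $m$ to a power of two.

By [24, Ch. 12], a normalized sample of $C\gamma^{-2}t\log^4(2m/\beta)$ Hadamard rows has RIP of order $t$ with constant $\gamma/8$, with probability at least $1-\beta/2$. By [25, Thm. 3.1], if $t\ge40\log(8P'/\beta)$, such a matrix with random column signs preserves the squared norms of $P'$ fixed vectors within $1\pm\gamma/2$, with probability at least $1-\beta/2$.

Apply this to $1/4$-nets of the unit spheres of the subspaces, so that $P'=9^dP$. The norm of a symmetric form is at most twice its largest absolute value on such a net. Taking the number of rows to be a power of four makes $S$ rational. ∎

### D. Restricted isometry property

**Definition 1.** The RIP constant $\delta_p$ of $\Phi$ is the maximum of $\|I-\Phi_T^\top\Phi_T\|$ over $|T|\le p$.

We treat SR and the optimality conditions of (P) together, through the residual map
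$$R(u)=D(y-Au-Bu_+),$$
where $A,B\in\mathbb R^{m\times N}$ and $D\in\mathbb R^{m\times m}$. The residual is tested against the columns of a matrix $\Psi\in\mathbb R^{m\times N}$.

**Definition 2.** The system $(A,B,D,\Psi)$ is *$(p,\delta)$-contractive* if, for all $|T|\le p$ and all diagonal $\Theta$ with entries in $[0,1]$,
$$\|I-\Psi_T^\top D(A+B\Theta)_T\|\le\delta,\qquad\|\Psi_T\|\le2,\qquad\|D(A+B\Theta)_T\|\le2. \tag{1}$$

For example, $(\Phi,0,I,\Phi)$ is $(p,\delta)$-contractive whenever $\delta_p\le\delta<1$.

## III. The PEEL Algorithm

Fix $\delta<1$. Choose an integer $c\ge1$ and a number $\delta_1>\delta$ with
$$q:=\delta_1(1+c^{-1/2})<1 .$$
When $\delta<1/2$ we take $c=1$. Let $s\le N$, fix a depth $L\ge0$ with $2^L\le2m$, and put
$$k_\ell=\min(2^\ell,s),\qquad K_\ell=ck_\ell,\qquad d_\ell=c\ell2^\ell,\qquad\gamma=\frac{\delta_1-\delta}{8\sqrt{L+1}} .$$

Throughout this section the system is $(p,\delta)$-contractive with $p\ge s+2K_L$. The target $u^*$ is a fixed $s$-sparse vector with support $\Sigma$, and $\eta=\|R(u^*)\|$. The algorithm knows neither $u^*$ nor $\eta$.

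For the analysis, fix an ordering of the indices by decreasing $|u_i^*|$. Write $a_1\ge a_2\ge\cdots$ for these magnitudes, with $a_j=0$ for $j>N$.

### A. Modified thresholding iteration

Draw independent sketches $S_1,\dots,S_L$ from Lemma 2. For $S_\ell$ use distortion $\gamma$, dimension $15d_\ell+1$, $P=(N+1)^{L+5d_\ell}$ and failure probability $\beta/L$. Thus $S_\ell$ has $\tilde O(2^\ell)$ rows.

The algorithm *freezes* indices together with signs. For a frozen index, $(u_i)_+$ is replaced by $\Theta_{ii}u_i$, where $\Theta_{ii}=1$ for a positive sign and $\Theta_{ii}=0$ for a negative one. A frozen variable therefore enters linearly and can be eliminated.

A *stack* at level $\ell$ is a list $(F_L,\dots,F_\ell)$ of disjoint, possibly empty, sets of frozen indices. It defines $Q_{L+1}=D$ and, for $j=L,\dots,\ell$,
$$
\begin{gathered}
Z_j=(A+B\Theta)_{F_j},\qquad W_j=(S_j\Psi_{F_j})^\top S_jQ_{j+1},\\
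Q_j=Q_{j+1}\big(I-Z_j(W_jZ_j)^{-1}W_j\big).
\end{gathered}\tag{2}
$$
If $F_j=\emptyset$, then $Q_j=Q_{j+1}$. In words, the variables in $F_j$ are eliminated using their own equations, as seen through $S_j$.

Let $F$ be the union of the stack and $U$ its complement. For $w$ supported in $U$, put
$$r(w)=Q_\ell(y-Aw-Bw_+),\qquad g(w)=(S_\ell\Psi)^\top S_\ell\,r(w).$$

The constant $C_0$ below comes from Theorem 1. The count $t_0=O(\log 2N)$ is fixed in the proof of Theorem 2.

> **PEEL$(\ell)$**, called with a stack $(F_L,\dots,F_{\ell+1})$.
>
> 1. If $\ell=0$, return $\emptyset$.
> 2. Call PEEL$(\ell-1)$ with $F_\ell=\emptyset$. Then let $F_\ell$ be the returned set, and apply (2).
> 3. Starting from $w=0$, repeat $t_0$ times: $\;w\leftarrow H_{K_\ell}\big((w+g(w))_U\big)$.
> 4. Put $\rho=2C_0\|S_\ell r(w)\|$. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the magnitudes of $w$, padded with zeros. Let $h$ be the largest index with $\zeta_h-\zeta_{h+1}>2\rho$, or $h=0$ if there is none. Freeze the $h$ largest entries with their signs in $w$, add them to $F_\ell$, and apply (2) again.
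> 5. Call PEEL$(\ell-1)$, and return the union of its result with $F_\ell$.

The run begins with PEEL$(L)$ and the empty stack. It halts early if some $W_jZ_j$ is singular. Its output $\hat\Sigma$ consists of the first $(c+1)s$ indices frozen, or all of them if there are fewer. Only sketches of the matrices $Q_j$ are ever computed.

### B. Convergence analysis of PEEL

Call a stack *admissible* if the following hold:

- $|F_j|\le d_j$ for every $j$;
- all its indices lie in $\Sigma$ and carry the signs of $u^*$;
- each union $F_L\cup\dots\cup F_j$ is an initial segment of the fixed ordering.

There are at most $(N+1)^L$ admissible stacks at each level. This small count is what allows one sketch per level to be reused throughout an adaptive run.

**Theorem 1.** *With probability at least $1-\beta$, the following holds for every $1\le\ell\le L$ and every admissible stack at level $\ell$. The inverses in (2) exist. For every $K_\ell$-sparse $w$ supported in $U$, and every $T\subseteq U$ with $|T|\le2K_\ell$ and $|T\setminus\Sigma|\le K_\ell$,*
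$$\|(w+g(w)-u^*)_T\|\le\delta_1\|w-u_U^*\|+C_0\eta, \tag{3}$$
$$\|w-u^*_U\|\le C_0\big(\|S_\ell r(w)\|+\eta\big), \tag{4}$$
$$\|S_\ell r(w)\|\le C_0\big(\|w-u_U^*\|+\eta\big). \tag{5}$$

The proof is in the Appendix. The magnitudes of the frozen entries do not occur in these inequalities, however large they are. This leads to the central result.

**Theorem 2.** *In the setting of this section, PEEL$(L)$ uses $\tilde O(mN+m^\omega)$ operations. With probability at least $1-\beta$,*
$$\max_{i\notin\hat\Sigma}|u_i^*|\le\Gamma\,(a_{2^L}+\eta),\qquad\Gamma=C_1N^{3/2}. \tag{6}$$
*If $\eta=0$, then on the same event $\hat\Sigma\subseteq\Sigma$ and all recorded signs are correct.*

*Proof.* Step 4 freezes at most $c2^\ell$ indices. By induction, PEEL$(\ell)$ freezes at most $d_\ell$ indices, so the size condition on stacks always holds. For correctness, we work on the event of Theorem 1.

*One pass through steps 3 and 4.* Suppose that the stack in step 3 is admissible. Let $\mu$ and $\mu'$ be the largest unfrozen magnitudes of $u^*$ before step 3 and after step 4.

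Write $u_U^*=\bar u+b$ with $\bar u=H_{k_\ell}(u_U^*)$. Then $\|b\|\le\sqrt N\,a_{|F|+2^\ell}$; in the case $k_\ell=s$ we have $b=0$. Apply Lemma 1 with comparison vector $\bar u$, and then (3). Consecutive iterates satisfy
$$\|w^{\rm new}-u_U^*\|\le q\|w-u_U^*\|+3\|b\|+2C_0\eta .$$
The last iterate therefore obeys
$$\|w-u_U^*\|\le q^{t_0}\sqrt N\mu+C\big(\sqrt N\,a_{|F|+2^\ell}+\eta\big).$$

All gaps after position $h$ are at most $2\rho$, so $\zeta_{h+1}\le2K_\ell\rho$. With (5), this gives
$$\mu'\le2K_\ell\rho+\|w-u_U^*\|\le CN\big(\|w-u_U^*\|+\eta\big). \tag{7}$$
For a sufficiently large $C_1\ge1$, independent of $t_0$, we obtain
$$\mu'\le\tfrac\Gamma2\big(q^{t_0}\mu+a_{|F|+2^\ell}+\eta\big). \tag{8}$$
Fix $t_0$ as the least integer with $q^{t_0}\le1/(2\Gamma^2)$.

Call the pass *regular* if $\|S_\ell r(w)\|\ge\eta$. In a regular pass, (4) gives $\|w-u_U^*\|\le\rho$. If $i$ is newly frozen and $i'$ remains unfrozen, then
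$$|u_i^*|\ge\zeta_h-\rho>\zeta_{h+1}+\rho\ge|u^*_{i'}| .$$
Also $|w_i|>2\rho$, so $u_i^*$ is nonzero and has the sign of $w_i$. Hence all stacks are admissible until the first irregular pass freezes its indices.

Suppose that an irregular pass occurs, and consider the first one. By (4) and (7), $\mu'\le\Gamma\eta$, provided $C_1$ was chosen large enough. At most $s+K_\ell\le(c+1)s$ indices have been frozen at its end, so all of them belong to $\hat\Sigma$. Thus (6) holds whatever happens later.

We may therefore assume that every pass is regular. This is automatic when $\eta=0$, which proves the last assertion of the theorem.

*Progress of the recursion.* We claim that if PEEL$(\ell)$ starts with $f$ frozen indices, it ends with every unfrozen magnitude at most $\Gamma(a_{f+2^\ell}+\eta)$. This is immediate for $\ell=0$. For $\ell\ge1$ put
$$\alpha=a_{f+2^{\ell-1}},\qquad\theta=\Gamma(a_{f+2^\ell}+\eta).$$
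By induction, $\mu\le\Gamma(\alpha+\eta)$ after step 2. Then (8) gives
$$\mu'\le\frac{\alpha+\eta}4+\frac\theta2 .$$
Note that $\eta\le\theta$. If $\alpha\le\theta$, then $\mu'\le\theta$ and the claim follows. If $\alpha>\theta$, then $\mu'<\alpha$, so at least $f+2^{\ell-1}$ indices are frozen before step 5. The induction hypothesis for the second call then gives the claim. Taking $f=0$ and $\ell=L$ proves (6).

*Cost.* Computing all $S_j\Psi$ and $S_jD$ takes $\tilde O(mN+m^2)$ operations. A call at level $\ell$ receives the matrices $S_jQ_{\ell+1}$ for $j\le\ell$. Together these have $\tilde O(2^\ell)$ rows and $m$ columns. The call applies (2) in the form
$$S_jQ_\ell=S_jQ_{\ell+1}-(S_jQ_{\ell+1}Z_\ell)(W_\ell Z_\ell)^{-1}W_\ell .$$
Each product here, including the one defining $W_\ell$, has two dimensions $\tilde O(2^\ell)$ and a third that is $\tilde O(m)$. The update therefore costs $\tilde O(m2^{\ell(\omega-1)})$.

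Since $w$ is $K_\ell$-sparse, steps 3 and 4 cost $\tilde O(2^\ell(N+m))$. There are $2^{L-\ell}$ calls at level $\ell$, and $2^L\le2m$. Summing over the levels gives $\tilde O(mN+m^\omega)$. ∎

## IV. Exact Sparse Recovery and Exact Lasso

### A. Sparse recovery

**Theorem 3.** *Let $\delta_{3s}\le\delta<1/2$ and $y=\Phi x+\epsilon$, where $x$ is $s$-sparse and $\epsilon$ is arbitrary. From $\Phi,y,s$ one can compute, in $\tilde O(MN+s^\omega)$ operations, an $s$-sparse $\hat x$ such that with high probability*
$$\|\hat x-x\|\le C\|\epsilon\| .$$
*In particular, $\hat x=x$ on this event when $\epsilon=0$.*

*Proof.* Apply Lemma 2, with a small constant distortion, to the spans of $\epsilon$ and any $3s$ columns of $\Phi$. Multiplying $\Phi$ and $y$ by this sketch costs $\tilde O(MN)$. It leaves $m=\tilde O(s)$ rows, keeps the RIP constant below a fixed number less than $1/2$, and at most doubles $\|\epsilon\|$. We keep the same notation for the compressed problem.

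Run PEEL on $(\Phi,0,I,\Phi)$ with $c=1$, $u^*=x$ and $s<2^L\le2s$. Here $a_{2^L}=0$. Theorem 2 gives $|\hat\Sigma|\le2s$ and $\|x_{\hat\Sigma^c}\|\le CN^2\|\epsilon\|$.

Compute the least-squares solution $w^0$ supported on $\hat\Sigma$, at cost $\tilde O(s^\omega)$. Its residual is no larger than that of $x_{\hat\Sigma}$, and $w^0-x$ is $3s$-sparse. So $\|w^0-x\|\le CN^2\|\epsilon\|$. By Lemma 1, $w=H_s(w^0)$ has at most twice this error.

Now iterate $w\leftarrow H_s(w+\Phi^\top(y-\Phi w))$. Lemma 1 and RIP give
$$\|w^{\rm new}-x\|\le2\delta\|w-x\|+4\|\epsilon\| .$$
After $O(\log2N)$ steps the error is at most $C\|\epsilon\|$. ∎

### B. Well-conditioned problems

No sparsity is assumed in the next result.

**Theorem 4.** *For every $b\in\mathbb R^n$, each of the following problems can be solved exactly, with high probability, in $\tilde O(n^\omega)$ operations:*

1. *the equation $u+Eu_+=b$, where $\|E\|\le\delta<1$;*
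2. *minimizing $\frac12w^\top Gw-b^\top w$ over $w\ge0$;*
3. *minimizing $\frac12w^\top Gw-b^\top w+\lambda\|w\|_1$, for any $\lambda>0$.*

*In parts 2 and 3, $G$ is a given symmetric matrix with spectrum in $[1/\kappa,1]$.*

*Proof.* (1) A unique solution $u^*$ exists by the contraction principle. The system $(I,E,I,I)$ is $(p,\delta)$-contractive for every $p$. Apply Theorem 2 with $y=b$, $s=m=N=n$ and $n<2^L\le2n$. Since $\eta=a_{2^L}=0$, we obtain the support and signs of $u^*$. They determine a diagonal $0$–$1$ matrix $\Theta$ with $u^*_+=\Theta u^*$. Then $u^*=(I+E\Theta)^{-1}b$.

(2) The minimizer is $u_+$, where $u+(G-I)u_+=b$. Here $\|G-I\|\le1-1/\kappa$.

(3) Put $u(w)=w-Gw+b$. The minimizer satisfies $x^*=\mathrm{soft}_\lambda(u^*)$ with $u^*=u(x^*)$. Suppose that we know a set $J\supseteq\operatorname{supp}x^*$, and a diagonal $\pm1$ matrix $\sigma$ on $J$ that agrees with the signs of $u^*$ wherever $|u_i^*|>\lambda$. Then $v=\sigma u_J^*-\lambda\mathbf 1$ satisfies
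$$v+(\sigma G_{JJ}\sigma-I)v_+=\sigma b_J-\lambda\mathbf1,\qquad x_J^*=\sigma v_+ . \tag{9}$$
This equation is covered by part 1.

To find $\sigma$, note that $\|Gx^*-b\|_\infty\le\lambda$. Hence $G^{-1}b$ is within $\kappa\lambda\sqrt n$ of $x^*$. The map $w\mapsto\mathrm{soft}_\lambda(u(w))$ contracts by the factor $1-1/\kappa$. Starting from $G^{-1}b$, it gives $\|u(w)-u^*\|<\lambda$ after $O(\log2n)$ steps. Let $J$ contain all indices, and let $\sigma$ hold the signs of $u(w)$, with $+1$ at zero entries. ∎

### C. The Lasso under restricted isometry

**Theorem 5.** *Let $\delta_{6s}\le1/5$ and $y=\Phi x+\epsilon$ with $x$ $s$-sparse. Let $\lambda>0$ satisfy $\lambda\ge2\|\Phi^\top\epsilon\|_\infty$. Then (P) has a unique minimizer. It can be computed exactly from $\Phi,y,\lambda,s$, with high probability, in $\tilde O(MN+M^\omega)$ operations.*

*Proof.* Let $\Sigma=\operatorname{supp}x$ and $G=\Phi^\top\Phi$. The full matrix $G$ is never formed. Define
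$$u(w)=w+\Phi^\top(y-\Phi w)=x+\Phi^\top\epsilon+(I-G)(w-x),$$
and let $z(w)=\mathrm{soft}_\lambda(u(w))$. This is the proximal map of [1] with unit step.

*Step 1: few coordinates are near the threshold.* We use an invariant-set argument of the kind found in [11], [26]. Let
$$\mathcal K=\big\{w:\ |\operatorname{supp}w\setminus\Sigma|\le s,\ \ \|w-x\|\le\tfrac{15}8\lambda\sqrt s\big\}.$$
For $w\in\mathcal K$ and $|T|\le s$, RIP gives
$$\|((I-G)(w-x))_{\Sigma\cup T}\|\le\tfrac38\lambda\sqrt s. \tag{10}$$
Since $\|\Phi^\top\epsilon\|_\infty\le\lambda/2$, fewer than $s$ indices outside $\Sigma$ have $|u_i(w)|>7\lambda/8$.

The vector $\mathrm{soft}_\lambda(x+\Phi^\top\epsilon)$ is supported on $\Sigma$ and lies within $\frac32\lambda\sqrt s$ of $x$. By (10), it lies within $\frac38\lambda\sqrt s$ of $z(w)$. So $z$ maps the closed set $\mathcal K$ into itself.

Two points of $\mathcal K$ and their images involve at most $5s$ indices, so $z$ contracts $\mathcal K$ by the factor $1/5$. Its fixed point $x^*$ is a $2s$-sparse minimizer of (P). With $u^*=u(x^*)$,
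$$|\{i:|u_i^*|>7\lambda/8\}|\le2s. \tag{11}$$
All minimizers have the same fitted value $\Phi x^*$. They are therefore supported in $\{i:|u^*_i|\ge\lambda\}$. These columns are independent by (11) and RIP, which proves uniqueness.

*Step 2: filtering the noise.* The hypothesis does not bound $\|\epsilon\|$, so we suppress the directions that $\Phi^\top$ barely sees. Use Lemma 2 to $\frac12$-embed the range of $\Phi^\top$ by a sketch $S$. Put
$$Y=(S\Phi^\top)^\top(S\Phi^\top),\qquad D=Y(Y+\tau I)^{-1},\qquad\tau=1/100 .$$
This costs $\tilde O(MN+M^\omega)$, and $\frac12\Phi\Phi^\top\preceq Y\preceq\frac32\Phi\Phi^\top$. From $t/(t+\tau)^2\le1/(4\tau)$ for $t\ge0$ we get
$$\|(I-D)\Phi\|^2\le\frac\tau2,\qquad\|D\epsilon\|^2\le\frac{\epsilon^\top Y\epsilon}{4\tau}\le10N\lambda^2 .$$
Also $\|D\|\le1$. Hence $(\Phi,0,D,\Phi)$ is $(3s,0.3)$-contractive, and its residual at $x$ has norm at most $\lambda\sqrt{10N}$.

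*Step 3: scales above $\lambda$.* Apply Theorem 2 to this system with target $x$, $c=1$ and $s<2^L\le2s$. It gives $|\hat\Sigma|\le2s$ and $\|x_{\hat\Sigma^c}\|\le CN^{5/2}\lambda$. The least-squares solution $w^0$ supported on $\hat\Sigma$ satisfies
$$w^0-x_{\hat\Sigma}=G_{\hat\Sigma\hat\Sigma}^{-1}\Phi_{\hat\Sigma}^\top(\Phi x_{\hat\Sigma^c}+\epsilon).$$
Using $\|\Phi^\top\epsilon\|_\infty\le\lambda/2$ and $x^*\in\mathcal K$, we obtain $\|w^0-x^*\|\le CN^{5/2}\lambda$.

*Step 4: scales near $\lambda$.* From $w^0$, iterate $w\leftarrow H_{2s}(z(w))$. Two consecutive iterates and $x^*$ involve at most $6s$ indices. Lemma 1 and the entrywise nonexpansiveness of soft thresholding give
$$\|w^{\rm new}-x^*\|\le\tfrac25\|w-x^*\| .$$
RIP also gives $\|u(w)-u^*\|_\infty\le\frac15\|w-x^*\|$. After $O(\log2N)$ steps, each of cost $\tilde O(MN)$, we have $\|u(w)-u^*\|_\infty\le\lambda/32$.

*Step 5: scales below $\lambda$.* Let $J=\{i:|u_i(w)|>15\lambda/16\}$. Then $J$ contains $\operatorname{supp}x^*$, and $|J|\le2s$ by (11). The signs of $u(w)$ and $u^*$ agree on $J$. If an earlier random event failed and $|J|>2s$, the algorithm stops.

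Form $G_{JJ}$ in $O(M^\omega)$ operations. Equation (9) holds with $b=\Phi^\top y$, and $\|\sigma G_{JJ}\sigma-I\|\le1/5$. Part 1 of Theorem 4 now returns $x^*$ exactly, in $\tilde O(s^\omega)$ operations. ∎

**Remark 1.** The exact outputs can be certified with a constant number of matrix–vector products. For noiseless SR, check that $\hat x$ is $s$-sparse and $\Phi\hat x=y$. For the other problems, check the fixed-point equation. Repeating until the check succeeds gives algorithms that are always correct and have the stated costs in expectation.

**Remark 2.** We do not use the settling-time theorem of [1]. Its contraction estimate concerns sparse states, and the flow does not preserve sparsity. The pruning in Step 4 enforces it.

In fact, the settling time cannot be bounded over all initial states when $\Phi$ has a kernel. Take a step size $t\le2/\|\Phi\|^2$ and start at $x^*+v$ with $\Phi v=0$. The proximal residual there has norm at most $2t\lambda\sqrt N$. This norm does not increase along the flow, because the proximal map is nonexpansive. The speed is thus bounded independently of $v$, and the settling time grows at least linearly in $\|v\|$.

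### D. Every RIP constant below one

Under a weaker RIP assumption, PEEL reduces exact recovery to approximate recovery.

**Theorem 6.** *Let $\delta_{2s}\le\delta<1$. There is $\xi=1/(CN^2)$ with the following property. Suppose that a decoder, given $\Phi v$ for any $s$-sparse $v$, returns $\hat v$ with $\|\hat v-v\|\le\xi\|v\|$. Then any $s$-sparse $x$ can be recovered exactly from $\Phi x$, with high probability, using $O(1)$ calls to the decoder and $\tilde O(MN+s^\omega)$ further operations.*

*Proof.* As in Theorem 3, compress $\Phi$ to a matrix $\tilde\Phi$ with $\tilde O(s)$ rows and order-$2s$ RIP constant at most $\delta'=(1+\delta)/2$. Choose $c$ for $\delta'$. Let $k=2^L$ be the largest power of two with $2ck\le s$, or let $k=1$ if there is none. Then $s/k\le4c$.

We maintain a set $X\subseteq\operatorname{supp}x$, initially empty, and stop if $|X|=s$. In one round, let $D$ be the orthogonal projector onto the complement of the range of $\tilde\Phi_X$. For $T$ disjoint from $X$, the matrix $\tilde\Phi_T^\top D\tilde\Phi_T$ is a Schur complement of the Gram matrix of $\tilde\Phi_{X\cup T}$. Hence $(\tilde\Phi_{X^c},0,D,\tilde\Phi_{X^c})$ is $(2s-|X|,\delta')$-contractive. With data $\tilde\Phi x$, the target $x_{X^c}$ has zero residual and sparsity at most $s-|X|$.

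Let $\alpha$ be the $k$-th largest magnitude of this target. Run PEEL$(L)$ with fresh sketches and add its output to $X$. By Theorem 2, $X$ stays inside $\operatorname{supp}x$, and all magnitudes outside $X$ are at most $\Gamma\alpha$. If $L=0$, this holds trivially.

Let $w^0$ be the least-squares solution on the new $X$, computed with $\tilde\Phi$. Then $v=x-w^0$ is supported in $\operatorname{supp}x$, and $\|v\|\le CN^2\alpha$. Call the decoder on $\Phi v=\Phi x-\Phi w^0$. Add to $X$ every index with $|\hat v_i|>2\xi\|\hat v\|$.

For $\xi\le1/2$, this threshold lies between $\xi\|v\|$ and $3\xi\|v\|$. So only indices of $\operatorname{supp}x$ are added. If $\alpha>0$, a sufficiently small $\xi=1/(CN^2)$ gives $4\xi\|v\|<\alpha$, and every remaining index of magnitude at least $\alpha$ is added. If $\alpha=0$, the support is already complete.

Each round thus gains at least $k$ indices or completes the support. After at most $4c+1$ rounds, least squares on $X$ returns $x$. ∎

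## V. Conclusion and Future Work

Under the stated RIP and penalty conditions, exact sparse recovery and the exact solution of (P) have a fixed arithmetic cost. Up to logarithmic factors, it is the cost of reading the matrix and solving one dense linear system. This gives, for these problems, the data-independent discrete guarantee sought in [1]. PEEL is not a time discretization of CAPPA, and we do not address discretization of general fixed-time stable systems.

Our bounds count exact operations. They say nothing about floating-point stability or practical speed, and we have not optimized the logarithmic factors. Three questions remain: whether the algorithm can be derandomized at the same cost, whether Theorem 5 holds assuming only RIP and a sparse minimizer, and whether Theorem 4 holds with polylogarithmic dependence on $\kappa$.

## Appendix: Proof of Theorem 1

*The good event.* Fix $j$ and condition on $S_L,\dots,S_{j+1}$. Take any admissible stack $(F_L,\dots,F_{j+1})$ for which $Q_{j+1}$ is defined, and any index set $X$ with $|X|\le5d_j$. For $j=L$ the stack is empty. Consider the span of $Q_{j+1}y$ and the columns of
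$$Q_{j+1}A_X,\qquad Q_{j+1}B_X,\qquad\Psi_X .$$
There are at most $(N+1)^{L+5d_j}$ such subspaces, each of dimension at most $15d_j+1$. None depends on $S_j$. By Lemma 2 and a union bound over $j$, with probability at least $1-\beta$ every $S_j$ $\gamma$-embeds all of its subspaces. We work on this event.

If $r$ and the columns of $\Psi_T$ lie in one such subspace, and $|T|\le p$, then (1) gives
$$\|(S_j\Psi_T)^\top S_jr-\Psi_T^\top r\|\le2\gamma\|r\|. \tag{12}$$
Put $\gamma'=2\gamma\sqrt{L+1}=(\delta_1-\delta)/4$.

*Two identities.* Suppose that $Q_\ell$ is defined. Expanding (2) shows that for every $v$ there are vectors $\varphi_\ell,\dots,\varphi_L$ such that, for all $\ell\le j\le L$,
$$Q_\ell v=Q_{j+1}\Big(v-\sum_{i=\ell}^jZ_i\varphi_i\Big). \tag{13}$$
Moreover, $(S_j\Psi_{F_j})^\top S_jQ_j=W_j-W_jZ_j(W_jZ_j)^{-1}W_j=0$, and the range of $Q_\ell$ lies in that of $Q_j$. Hence
$$(S_j\Psi_{F_j})^\top S_jQ_\ell=0\qquad(\ell\le j\le L). \tag{14}$$
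We also have $|F_\ell\cup\dots\cup F_j|\le\sum_{i\le j}d_i\le2d_j$.

*The inverses exist.* We use downward induction on $\ell$. Suppose that $Q_{\ell+1}$ is defined and $W_\ell Z_\ell\varphi=0$. Put $r=Q_{\ell+1}Z_\ell\varphi$.

By (13) at level $\ell+1$, or directly if $\ell=L$, we have $r=D(A+B\Theta)e$ for some $e$ supported on $F$ with $e_{F_\ell}=\varphi$. For each $j\ge\ell$, the vector $r$ lies in the subspace embedded by $S_j$ with $X=F_\ell\cup\dots\cup F_j$. Furthermore $(S_j\Psi_{F_j})^\top S_jr=0$. This holds by assumption for $j=\ell$, and by (14) at level $\ell+1$ for $j>\ell$.

Summing the squares of (12) over the blocks gives $\|\Psi_F^\top r\|\le\gamma'\|r\|\le2\gamma'\|e\|$. On the other hand, (1) gives $\|\Psi_F^\top r\|\ge(1-\delta)\|e\|$. Since $\delta+2\gamma'<1$, we get $e=0$ and so $\varphi=0$. Thus $W_\ell Z_\ell$ is invertible.

*Contraction.* Let $r=r(w)$, and take the vectors $\varphi_j$ of (13) for $v=y-Aw-Bw_+$. Define $u$ by $u_{F_j}=\varphi_j$ and $u_U=w$, and put $e=u^*-u$.

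For $i\in F$ the frozen sign is correct, so $(u_i^*)_+=\Theta_{ii}u_i^*$. For $i\in U$, choose $\Theta_{ii}\in[0,1]$ with $(u_i^*)_+-(w_i)_+=\Theta_{ii}e_i$. Then (13) with $j=L$ reads
$$r=R(u^*)+D(A+B\Theta)e .$$
The set $T'=\Sigma\cup\operatorname{supp}w\cup T$ contains $F$ and the support of $e$. It has at most $s+2K_\ell\le p$ elements. By (1),
$$\|r\|\le2\|e\|+\eta,\qquad\|(e-\Psi^\top r)_{T'}\|\le\delta\|e\|+2\eta. \tag{15}$$

For each $j\ge\ell$, the set $X=F_\ell\cup\dots\cup F_j\cup\operatorname{supp}w\cup T$ has at most $2d_j+3K_\ell\le5d_j$ elements. By (13), $r$ lies in the corresponding subspace embedded by $S_j$.

Let $\hat g$ equal $g(w)$ on $T$ and zero on $F$. Apply (12) to each $F_j$ with $S_j$, using (14), and to $T$ with $S_\ell$. This gives
$$\|(\hat g-\Psi^\top r)_{F\cup T}\|\le\gamma'\|r\| .$$
Together with (15),
$$\|(e-\hat g)_{F\cup T}\|\le\tfrac{\delta+\delta_1}2\|e\|+3\eta .$$
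Since $(\delta+\delta_1)/2<\delta_1$, squaring and using Young's inequality yields
$$\|e_F\|^2+\|(e-g(w))_T\|^2\le\delta_1^2\big(\|e_F\|^2+\|e_U\|^2\big)+C\eta^2. \tag{16}$$

Now $e_U=u_U^*-w$ and $\delta_1<1$. Dropping the terms in $e_F$ from (16) proves (3).

Inequality (16) also gives $\|e_F\|\le C(\|e_U\|+\eta)$. By the first part of (15), $\|r\|\le C(\|e_U\|+\eta)$. The second part of (15) gives $(1-\delta)\|e\|\le2\|r\|+2\eta$. Finally, $S_\ell$ preserves $\|r\|^2$ within the factor $1\pm\gamma$. These facts prove (4) and (5). ∎
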